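\documentclass[10pt]{amsart}
\usepackage[letterpaper,margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}

\title{On the Return of Learned Directions to the Reservoir}
\author{Claude}
\date{Autonomous unpublished manuscript}

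\begin{document}

\begin{abstract}
The cumulative dissipation operator of Litman and Guo increases during training, but the effective signal channels studied by Amir need not be nested. We determine to what extent a direction which has entered the channel can fall back to the effective reservoir. For a training-output space of dimension $n$, we prove that the total length of spectral transport is at most $\frac\pi2\binom n2$, without any spectral gap, and that this bound is optimal. A fixed direction can make $n^2/4+O(n)$ almost complete returns, and no more. The answer changes when a return is required to cross a band between two thresholds $\alpha<\beta$. The largest total mass returned in $N$ episodes is then, up to constants depending only on $\beta/\alpha$,
\[
 \frac{m^\sigma}{\sqrt{\log m}},\qquad m=\min\{N,n\},\qquad
 \sigma=\frac2\pi\arccos\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}.
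\]
The upper bounds hold for every loss and every preconditioner. The lower bounds are realized by ordinary gradient flows of smooth models with quadratic loss, the direction being that of the initial residual.
\end{abstract}

\maketitle
\tableofcontents

\section{The reverse problem}

A model is said to \emph{grok} when it generalizes long after fitting its training data \cite{power}. Litman and Guo \cite{lg} describe this as a passage of signal from a reservoir to a signal channel, both defined by a cumulative dissipation operator $W(t)$. Amir \cite{amir} studies the effective signal channel, which is spanned by the eigenvectors of $W(t)$ with eigenvalue above a threshold $\alpha>0$, and asks how a direction enters it. Two mechanisms are identified there: the activation of an eigenvalue and the transport of an eigenspace.

An example of order two in \cite[Section~15.6]{amir} shows that the effective channels need not be nested, although $W(t)$ is nondecreasing. Entry into the channel is therefore reversible. Neither paper examines how often it can be reversed, and this is our subject.

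\begin{problem}[Return problem]
Fix a direction $q$ in a training-output space of dimension $n$. Over all training trajectories, determine
\begin{enumerate}[label=(\roman*)]
\item how far the effective signal channel can be transported,
\item how many times $q$ can enter the channel and leave it,
\item how much of $q$ can fall from above a threshold $\beta$ to below a smaller threshold $\alpha$ in $N$ successive episodes.
\end{enumerate}
\end{problem}

The transport formula of \cite[Theorem~9.2]{amir} has spectral gaps in its denominators, so it does not even show that the answer to (i) is finite. We prove that the answer is exactly $\frac\pi2\binom n2$. We also find the exact supremum $\frac\pi8(n-1)(n+2)$ of the total angle through which $q$ can move away from the channel. The number of almost complete returns is consequently $n^2/4+O(n)$ (Theorem~\ref{thm:single} and Corollary~\ref{cor:single}).

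Our main result answers (iii). However narrow the band between the thresholds, the quadratic law is replaced by a sublinear one, of exact order $m^\sigma/\sqrt{\log m}$ with $m=\min\{N,n\}$ and an explicit $\sigma<1$ (Theorem~\ref{thm:band}). In particular, the number of returns of a given size is bounded independently of the dimension. For $\beta=9\alpha$, the largest possible number of returns of size at least $\eta$ is of order $\eta^{-3}(\log(1/\eta))^{-3/2}$ (Corollary~\ref{cor:count}).

The lower bounds use a realization result: every finite strictly increasing chain of positive definite matrices occurs along a gradient flow (Proposition~\ref{prop:real}).

\section{Preliminaries}

We first fix the setting and define returns. We then describe the closest earlier work and state the classical results that will be needed.

\subsection{Dissipation and returns}

Let $U$ be the training-output map of a model, with values in $\R^n$ and derivative $J$. Let $\Phi$ be a $C^2$ loss on $\R^n$ and $M(t)\succeq0$ a preconditioner. Along the flow
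\[
 \dot w=-MJ^*g,\qquad g=\nabla\Phi(U(w)),
\]
put $K=JMJ^*$. As in \cite[Section~3]{amir}, the coefficients are measurable and bounded on bounded time intervals. The propagator and the cumulative dissipation operator are defined by
\[
 \dot{\mathcal P}=-\nabla^2\Phi\,K\,\mathcal P,\qquad \mathcal P(0)=I,\qquad
 W(t)=\int_0^t\mathcal P^*K\mathcal P .
\]
Thus $W$ is locally Lipschitz, $W(0)=0$ and $\dot W\succeq0$.

We denote by $\mathcal C_0$ the class of all trajectories. For $c>0$, we denote by $\mathcal C_c$ the class of those with loss $\frac c2\|u-y\|^2$. In the latter class, differentiation of $\mathcal P^*\mathcal P$ gives
\begin{equation}\label{eq:quad}
 W=\frac1{2c}(I-\mathcal P^*\mathcal P)\prec\frac1{2c}I .
\end{equation}
Put $P_\alpha(t)=\1_{(\alpha,\infty)}(W(t))$. The range of this projector is the effective signal channel, and its kernel is the effective reservoir.

\begin{definition}
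Let $0<\alpha\le\beta$ and let $q$ be a unit vector. The \emph{size of the return} of $q$ between times $s\le t$ is
\[
 \eta(s,t)=\bigl(\|P_\beta(s)q\|^2-\|P_\alpha(t)q\|^2\bigr)_+ .
\]
Returns are \emph{successive} if their times satisfy $s_1\le t_1\le s_2\le t_2\le\cdots$. We denote by $R^c_{\alpha,\beta}(N,n)$ the supremum of $\sum_{k=1}^N\eta(s_k,t_k)$ over all trajectories of class $\mathcal C_c$ in dimension $n$, all unit vectors, and all choices of $N$ successive returns.
\end{definition}

A return of size $\eta>0$ means that the mass of $q$ above $\beta$ at time $s$ and its mass at or below $\alpha$ at time $t$ add up to $1+\eta$. For a constant kernel and quadratic loss, the operators $W(t)$ commute and there are no returns. For such a loss, returns are thus an effect of the evolution of the kernel.

\subsection{Earlier work}

The rotation of spectral subspaces is usually estimated by the size of a perturbation relative to a gap \cite{dk}. Makarov and Seelmann \cite{ms} integrate such estimates along paths of projectors, and Seelmann \cite{seelmann} sharpens them for semidefinite perturbations. Woodruff and Zhou \cite{wz} study the accumulated change of approximately optimal subspaces under a stream of positive updates. Theorem~\ref{thm:single} concerns the exact subspace at a fixed threshold, and involves neither a gap nor the size of the perturbation.

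The closest precedent for Theorem~\ref{thm:band} lies in quantum cryptography. The point games of Kitaev and Mochon \cite{mochon,acgkm} are built from the spectral measures of one vector relative to two matrices $A\preceq B$. We borrow from this theory the use of resolvents to test such pairs, and the idea of repeating a move by means of a catalyst which is restored after each cycle. Miller \cite{miller} used subharmonicity to bound the length of a point game from below, and Qiu and Gu \cite{qg} matched the order of his exponent. Those results concern the bias of games in two variables. They do not address the oscillation of spectral mass along one increasing chain.

Power laws of a related kind occur in analytic continuation \cite{gh}. Our extremal model uses the classical Chebyshev--Markov rational functions, with poles distributed in the manner of Ganelius \cite{ganelius,tos}. The estimates that we need for them are proved below.

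\subsection{Some classical results}

Suppose that a symmetric matrix $W(t)$ and its ordered eigenvalues $\lambda_i(t)$ are differentiable at some time. By first-order perturbation theory \cite[Chapter~II]{kato}, there is at that time an orthonormal eigenbasis $(e_i)$ such that
\begin{equation}\label{eq:first}
 \dot\lambda_i=\ip{e_i}{\dot We_i}.
\end{equation}

For a finitely supported real measure $\tau$ on $\R$, put $\widehat\tau(z)=\int(z-x)^{-1}\dd\tau(x)$. The inequality of Boole and Loomis \cite{loomis} states that $\{x\in\R:|\widehat\tau(x)|>s\}$ has length at most $C\|\tau\|/s$, where $\|\tau\|$ is the total variation and $C$ is absolute. Hence
\begin{equation}\label{eq:boole}
 \int_{-1}^1|\widehat\tau(x)|^{1/2}\dd x\le C\|\tau\|^{1/2}.
\end{equation}
If $\tau$ is odd, integration of $2x/(z^2-x^2)$ along the imaginary axis gives
\begin{equation}\label{eq:axis}
 \frac1{2\pi}\int_\R\widehat\tau(is)\dd s=-\tau((0,\infty)).
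\end{equation}

Finally, we use two facts on the unit disc \cite[Chapter~II]{garnett}. A nonnegative function on the circle with integrable logarithm is the boundary modulus of a unique outer function which is positive at $0$. A holomorphic function which is the quotient of a bounded function by a bounded outer function, and which has bounded boundary values, is itself bounded (Smirnov's theorem).

\section{Realization by gradient flows}

We show that strictly increasing chains of matrices can be prescribed along a gradient flow without preconditioner. This reduces all our lower bounds to constructions in linear algebra.

\begin{proposition}\label{prop:real}
Let $c>0$, let $q\in\R^n$ be a unit vector, and let
\[
 0\prec A_1\prec\cdots\prec A_l\prec\frac1{2c}I .
\]
There is a smooth map $U:\R^n\to\R^n$ such that the gradient flow of $\frac c2\|U(w)-y\|^2$, started at $w=0$ with $M=I$, satisfies $g(0)=q$ and $W(j)=A_j$ for $1\le j\le l$.
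\end{proposition}

\begin{proof}
Put $A_0=0$. Let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For small $\delta>0$, the path
\[
 V(t)=\delta tI+\sum_{j=1}^l\chi(t-j+1)(A_j-A_{j-1}-\delta I)
\]
satisfies $V(j)=A_j$, $\dot V\succ0$ and $2cV\prec I$ on a neighbourhood of $[0,l]$.

Solve $\dot{\mathcal P}=-c(\mathcal P^*)^{-1}\dot V$ with $\mathcal P(0)=I$. One has $\mathcal P^*\mathcal P=I-2cV$, so the solution exists and is invertible on this neighbourhood. Put
\[
 K=(\mathcal P^*)^{-1}\dot V\mathcal P^{-1}\succ0,\qquad g=\mathcal Pq,\qquad u=y+g/c .
\]
Then $\dot{\mathcal P}=-cK\mathcal P$, $\dot u=-Kg$ and $\mathcal P^*K\mathcal P=\dot V$.

Let $(e_j)$ be the standard basis and put $a(t)=\|K^{1/2}g\|>0$. Choose a smooth path of orthogonal matrices $O(t)$ with $Oe_1=-K^{1/2}g/a$, and put $J=K^{1/2}O$. Thus
\[
 JJ^*=K,\qquad -J^*g=ae_1,\qquad Je_1=\dot u/a .
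\]
Let $t(w_1)$ be the inverse of the function $w_1(t)=\int_0^ta$, and define
\[
 U(w)=u(t(w_1))+\sum_{j\ge2}w_jJ(t(w_1))e_j .
\]
A cutoff in $w_1$ extends $U$ to $\R^n$. On the curve $w(t)=w_1(t)e_1$, one has $U=u$, $DU=J$ and $\dot w=-J^*g$. This curve is therefore the gradient flow, and its dissipation operator is $V$.
\end{proof}

\section{Returns across a single threshold}

We bound the transport of the effective channel by assigning an angle $\pi/2$ to each pair of eigenvalues. We then construct a trajectory along which every pair spends its whole allowance on the same direction.

Put $P=P_\alpha$. The rank of $P(t)$ is nondecreasing, and $P$ is locally Lipschitz on each interval where the rank is constant. The \emph{length of spectral transport} is the sum over these intervals of
\[
 \int\|(I-P)\dot PP\|_{\mathrm F}\dd t .
\]
This is the usual length in the Grassmannian. For a unit vector $q$, put $\varphi(t)=\arcsin\|P(t)q\|$. The \emph{total decrease} of $\varphi$ is the supremum of $\sum_k(\varphi(s_k)-\varphi(t_k))$ over $s_1\le t_1\le s_2\le\cdots$.

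\begin{theorem}[Total transport]\label{thm:single}
Let $\alpha>0$.
\begin{enumerate}[label=(\roman*)]
\item On every trajectory, the length of spectral transport is at most $\frac\pi2\binom n2$.
\item For every unit vector $q$, the total decrease of $\varphi$ is at most $\frac\pi8(n-1)(n+2)$.
\item Let $c>0$, $2c\alpha<1$ and $\eps>0$. There is a gradient flow of class $\mathcal C_c$, with $q=g(0)$, which comes within $\eps$ of both bounds and has $\lfloor n^2/4\rfloor$ successive returns of size at least $1-\eps$, with $\beta=\alpha$.
\end{enumerate}
\end{theorem}

\subsection{The upper bounds}

\begin{proof}[Proof of \textup{(i)} and \textup{(ii)}]
The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $W$ are locally Lipschitz and nondecreasing. Consider a time at which they, $W$ and $P$ are differentiable, and choose a basis as in \eqref{eq:first}. Let $r$ be the rank of $P$. Differentiating $WP=PW$ gives
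\[
 \ip{e_j}{\dot Pe_i}=\frac{\ip{e_j}{\dot We_i}}{\lambda_i-\lambda_j},\qquad i\le r<j .
\]
Since $\dot W\succeq0$, the numerator has modulus at most $(\dot\lambda_i\dot\lambda_j)^{1/2}$. Consequently,
\begin{equation}\label{eq:speed}
 \|(I-P)\dot PP\|_{\mathrm F}\le\sum_{i\le r<j}\frac{(\dot\lambda_i\dot\lambda_j)^{1/2}}{\lambda_i-\lambda_j}.
\end{equation}
Fix $i<j$ and put $b=\lambda_i-\alpha$ and $a=\alpha-\lambda_j$. This pair occurs in \eqref{eq:speed} on the time interval where $b>0$ and $a\ge0$. Where $a=0$, its term vanishes almost everywhere. Where $a>0$, the inequality between arithmetic and geometric means gives
\[
 \frac{\mathrm d}{\mathrm dt}\arctan\sqrt{\frac ba}
 =\frac{a\dot\lambda_i+b\dot\lambda_j}{2\sqrt{ab}\,(a+b)}
 \ge\frac{(\dot\lambda_i\dot\lambda_j)^{1/2}}{\lambda_i-\lambda_j}.
\]
Each pair therefore contributes at most $\pi/2$, which proves (i).

On an interval of constant rank, $\varphi$ is locally Lipschitz and
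\[
 \frac{\mathrm d}{\mathrm dt}\sin^2\varphi=2\ip{(I-P)q}{\dot PPq}.
\]
Hence $|\dot\varphi|\le\|(I-P)\dot PP\|_{\mathrm F}$ almost everywhere. The rank changes at most $n$ times, and each change contributes at most $\pi/2$ to the variation of $\varphi$. Thus
\begin{equation}\label{eq:var}
 \operatorname{Var}\varphi\le(\text{length of transport})+\frac{\pi n}2\le\frac\pi2\binom{n+1}2 .
\end{equation}
Only the monotonicity and the Lipschitz continuity of $W$ have been used. We may therefore continue $W$ beyond any given time by adding multiples of $I$, until $\varphi=\pi/2$. Since $\varphi(0)=0$, the total decrease is then $\frac12(\operatorname{Var}\varphi-\frac\pi2)$. This gives (ii).
\end{proof}

\subsection{An extremal trajectory}

\begin{lemma}[Exchange of two eigenvalues]\label{lem:exchange}
For $0<\eps<\pi/4$, there is $\Lambda>1$ with the following property. For every $b>0$, there are nondecreasing paths of invertible symmetric matrices from $\diag(b,-\Lambda b)$ to a matrix with eigenvalues $\Lambda b$ and $-b$, along which the eigenbasis performs either of the following motions:
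\begin{enumerate}[label=(\roman*)]
\item a \emph{switch}, which is a rotation through $\pi/2-\eps$;
\item a \emph{swing}, which is a rotation through $\pi/4-\eps/2$ followed by its inverse.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $S$ with $\int_{-S}^S(2\cosh s)^{-1}\dd s=\pi/2-\eps$, and put $\Lambda=e^{2S}$. Let $O_\psi$ be the rotation through $\psi$, and put
\[
 Z(s)=be^SO_{\psi(s)}\diag(e^s,-e^{-s})O_{\psi(s)}^*,\qquad |s|\le S,\qquad \psi(-S)=0 .
\]
In the moving basis, the derivative of $Z$ is
\[
 be^S\begin{pmatrix}e^s&2\psi'\cosh s\\2\psi'\cosh s&e^{-s}\end{pmatrix}.
\]
It is positive semidefinite when $|\psi'|\le(2\cosh s)^{-1}$. Take $\psi'=(2\cosh s)^{-1}$ for a switch and $\psi'=-\sgn(s)(2\cosh s)^{-1}$ for a swing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}\textup{(iii)}]
We construct a nondecreasing chain starting at $Z=-I$, with threshold $0$. We keep an orthonormal eigenbasis with one marked vector, initially $q$. A move either raises eigenvalues in this basis or applies Lemma~\ref{lem:exchange} in the plane of two basis vectors, one of which is marked.

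In a switch, the mark passes to the new eigenvector of opposite sign, whose line makes an angle $\eps$ with the previously marked line. The other moves leave the marked line unchanged. There will be fewer than $n^2$ switches, so the marked line stays within an angle $n^2\eps$ of $q$.

We proceed in rounds. At the start of a round there are $k\ge2$ negative eigenvalues, one of them marked. Raise them to a common negative value $-a$, and put $b_0=\Lambda^{-2n}a$. The round has two stages.

First, raise the marked eigenvalue to $b_0$. Raise a second negative eigenvalue to $-\Lambda b_0$ and switch these two. The mark is now on $-b_0$, which we raise to $b_0$. We call the two positive eigenvalues so obtained \emph{active}. The smaller one is marked.

Second, treat the other $k-2$ negative eigenvalues in turn. Let $b$ be the larger active eigenvalue. Raise the marked one to $\Lambda b$, raise the negative one from $-a$ to $-\Lambda^2b$, and switch these two. The mark is now on $-\Lambda b$. Switch it with the active eigenvalue $b$. The active eigenvalues become $\Lambda^2b$ and $\Lambda b$, and the smaller is again marked. The choice of $b_0$ ensures that $\Lambda^2b\le a$ at every step. For the last negative eigenvalue, replace the second switch by a swing, so that the mark remains negative.

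The round leaves $k-2$ negative eigenvalues, and we repeat it. If a single negative eigenvalue remains at the end, we raise it above $0$.

A round contains $2k-3=\binom k2-\binom{k-2}2$ exchanges, and $k-1$ of them carry the mark from a positive to a negative eigenvalue. In all there are $\binom n2$ exchanges, $n$ passages of the marked eigenvalue through $0$, and
\[
 (n-1)+(n-3)+\cdots=\lfloor n^2/4\rfloor
\]
returns of the mark. Each exchange and each passage contributes $\pi/2-O(n^2\eps)$ to the variation of $\varphi$.

Let $Z_1\preceq\dots\preceq Z_l$ be the matrices at the ends of the moves and at the midpoints of the swings. They are invertible. For small $\delta>0$, the matrices
\[
 A_j=\alpha I+\delta(Z_j+j\delta I)
\]
satisfy the hypotheses of Proposition~\ref{prop:real}, and $\1_{(\alpha,\infty)}(A_j)=\1_{(0,\infty)}(Z_j)$. Along the resulting flow, $\varphi$ goes from $0$ to $\pi/2$. As $\eps\to0$, its variation tends to $\frac\pi2\binom{n+1}2$ and the sizes of the returns tend to $1$. This gives the optimality of (ii) and, by \eqref{eq:var}, that of (i).
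\end{proof}

\begin{corollary}\label{cor:single}
Let $c\ge0$ and $2c\alpha<1$. If $\eps$ is sufficiently small in terms of $n$, the largest number of successive returns of size at least $1-\eps$ across the threshold $\alpha$ lies between $\lfloor n^2/4\rfloor$ and $(n-1)(n+2)/4$. Moreover,
\[
 \min\{N,\lfloor n^2/4\rfloor\}\le R^c_{\alpha,\alpha}(N,n)\le\min\Bigl\{N,\frac\pi8(n-1)(n+2)\Bigr\}.
\]
\end{corollary}

\begin{proof}
One has $\sin^2\varphi-\sin^2\varphi'=\sin(\varphi-\varphi')\sin(\varphi+\varphi')$. A return of size $\eta>0$ therefore decreases $\varphi$ by at least $\arcsin\eta$. Apply Theorem~\ref{thm:single}.
\end{proof}

\section{Returns across a band}

In the preceding construction all eigenvalues remain close to the threshold. We now require a return to cross a band of positive width. After stating the main theorem, we prove its upper bound by charging each return to two quantities whose totals are bounded along any trajectory.

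Let $c\ge0$ and $0<\alpha<\beta$, with $2c\beta<1$. Put $\hat x=x/(1-2cx)$ and
\begin{equation}\label{eq:sigma}
 \gamma=\frac{\hat\beta^{1/2}-\hat\alpha^{1/2}}{\hat\beta^{1/2}+\hat\alpha^{1/2}},\qquad
 \sigma=\frac2\pi\arccos\gamma\in(0,1).
\end{equation}
For the class $\mathcal C_0$ of all trajectories, $\hat\alpha=\alpha$ and $\hat\beta=\beta$. From now on, all constants, including those implicit in $O(\cdot)$, depend only on $\gamma$.

\begin{theorem}[The law of returns]\label{thm:band}
There is a constant $C$ such that, whenever $m=\min\{N,n\}\ge2$,
\[
 \frac1C\,\frac{m^\sigma}{\sqrt{\log m}}\le R^c_{\alpha,\beta}(N,n)\le C\,\frac{m^\sigma}{\sqrt{\log m}} .
\]
The lower bound is realized by a gradient flow of a smooth model with quadratic loss, with $M=I$ and $q=g(0)$.
\end{theorem}

\subsection{Normalization}

Put $\ell=(\hat\alpha\hat\beta)^{1/2}$. The map
\begin{equation}\label{eq:mobius}
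 x\longmapsto\frac{\hat x-\ell}{\hat x+\ell}
\end{equation}
is an increasing M\"obius transformation from $[0,1/(2c))$ onto $[-1,1)$, where $1/0=\infty$. It sends $\alpha$ to $-\gamma$ and $\beta$ to $\gamma$. Since inversion reverses the order of positive definite matrices, this map and its inverse preserve the Loewner order and the strict order. For $c=0$, it is an affine function of the resolvent filter of \cite[Section~5]{amir}.

In view of \eqref{eq:quad}, it suffices for the upper bound to consider nondecreasing chains with spectra in $[-1,1]$ and thresholds $\pm\gamma$. Let $-I\preceq A\preceq B\preceq I$, and let $\mu_A,\mu_B$ be the spectral measures of a unit vector $q$. Put
\[
 \tau=\mu_B-\mu_A,\qquad F=\widehat\tau,\qquad
 \eta=\mu_A((\gamma,1])-\mu_B((-\gamma,1]).
\]
For real $|x|>1$, the function $X\mapsto\ip q{(x-X)^{-1}q}$ is nondecreasing on $-I\preceq X\preceq I$. Hence $F(x)\ge0$, and the functions $F_k$ of successive pairs in one chain satisfy
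\begin{equation}\label{eq:budget}
 \sum_kF_k(x)\le\frac1{x-1}-\frac1{x+1}=\frac2{x^2-1}.
\end{equation}

The function
\[
 z(\zeta)=\frac{2\gamma\zeta}{1+\zeta^2}
\]
maps the unit disc conformally onto $\mathbb C\setminus\{x\in\R:|x|\ge\gamma\}$. It sends the real diameter onto $(-\gamma,\gamma)$ and the imaginary diameter onto the imaginary axis. On the unit circle $\T$, one has $z(e^{i\phi})=\gamma/\cos\phi$ and $|z'|\le z^2/\gamma$.

Let $\nu$ be normalized arc length on $\T$, and put
\[
 E=\{\zeta\in\T:|z(\zeta)|>1\},\qquad E'=\{\zeta\in\T:|z(\zeta)|\ge2\}.
\]
Then $\nu(E)=1-\sigma$, which is the origin of the exponent. The two costs of the pair $(A,B)$ are
\[
 \mathfrak t=\min\{1,\tr(B-A)\},\qquad
 \mathfrak r=\int_E(z^2-1)F(z)\dd\nu .
\]

\subsection{The cost of one return}

\begin{proposition}\label{prop:one}
There are constants $C$ and $L_0\ge1$ such that, in every dimension and for every $L\ge L_0$,
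\[
 \eta\le C\,(\mathfrak t+e^L\mathfrak r)\,\frac{e^{-(1-\sigma)L}}{\sqrt L}.
\]
\end{proposition}

We may suppose that $A\ne B$. Put $a=\mathfrak t+e^L\mathfrak r>0$. Let $\tau_o$ be the odd part of $\tau$, whose transform is $F_e(z)=\frac12(F(z)+F(-z))$. Define
\[
 f(\zeta)=F_e(z(\zeta))\,z'(\zeta),\qquad
 v=\log^+\bigl(|f|\,e^{L\1_E}/a\bigr)\quad\text{on }\T .
\]
The function $f$ is rational, even and real on the real axis. Since $F(z)=O(z^{-2})$ at infinity, $f$ is regular at $\pm i$.

\begin{lemma}\label{lem:boundary}
One has $\int_\T v\dd\nu\le C$ and $\int_{E'}e^v\dd\nu\le C$. Moreover, $v\le L+C$ on $E'$.
\end{lemma}

\begin{proof}
On $E$, one has
\[
 \frac{|f|e^L}a\le\frac{z^2}{\gamma(z^2-1)}\,h,\qquad h=\frac{e^L(z^2-1)F_e(z)}a\ge0,\qquad \int_Eh\dd\nu\le1 .
\]
The first factor has integrable logarithm on $E$ and is bounded on $E'$. This bounds $\int_Ev\dd\nu$ and $\int_{E'}e^v\dd\nu$.

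Put $D=B-A$. The resolvent identity gives, for real $x$ outside the spectra,
\begin{equation}\label{eq:resolvent}
 |F(x)|\le\|D^{1/2}(x-A)^{-1}q\|\,\|D^{1/2}(x-B)^{-1}q\| .
\end{equation}
Since $\|D\|\le2\mathfrak t$, one has $x^2|F(x)|\le8\mathfrak t$ for $|x|\ge2$. Thus $v\le L+C$ on $E'$.

It remains to treat $\T\setminus E$. Let $\xi$ be a standard Gaussian vector. The function $x\mapsto\ip{D^{1/2}\xi}{(x-A)^{-1}q}$ is the transform of a real measure of total variation at most $\|D^{1/2}\xi\|$. Applying \eqref{eq:boole} and taking expectations, we obtain
\[
 \int_{-1}^1\|D^{1/2}(x-A)^{-1}q\|^{1/2}\dd x\le C(\tr D)^{1/4}.
\]
The same holds for $B$. By \eqref{eq:resolvent} and the Cauchy--Schwarz inequality, $\int_{-1}^1|F|^{1/4}\le C(\tr D)^{1/4}$. Applying \eqref{eq:boole} directly to $\tau$ shows that this integral is also at most $C$. It is therefore at most $C\mathfrak t^{1/4}$.

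The image of $\nu$ under $z$ has density $\gamma/(\pi|x|\sqrt{x^2-\gamma^2})$ on $|x|>\gamma$, and this density belongs to $L^{3/2}$. H\"older's inequality gives
\[
 \int_{\T\setminus E}|F(z)/\mathfrak t|^{1/12}\dd\nu\le C .
\]
Since $|f|\le|F_e(z)|/\gamma$ on $\T\setminus E$ and $a\ge\mathfrak t$, the integral of $v$ over this set is bounded.
\end{proof}

Let $\Psi$ be the outer function with $\Psi(0)>0$ and boundary modulus $ae^{v-L\1_E}$. Then $|f|\le|\Psi|$ on $\T$, and $1/\Psi$ is bounded in the disc. The boundary modulus is invariant under $\zeta\mapsto-\zeta$ and $\zeta\mapsto\bar\zeta$. Hence $\Psi$ is even and positive on both diameters. The next lemma shows that it has a saddle at the origin.

\begin{lemma}\label{lem:saddle}
One has $\Psi(0)\le Cae^{-(1-\sigma)L}$. There are constants $\delta\in(0,1)$ and $L_0$ such that, for $L\ge L_0$,
\begin{align}
 \Psi(\xi)&\ge\Psi(0) &&(-1<\xi<1),\label{eq:s1}\\
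 \Psi(iy)&\le\Psi(0)e^{-4\delta Ly^2} &&(|y|\le\tfrac12),\label{eq:s2}\\
 \Psi(iy)&\le C\Psi(0)e^{-\delta L}(1-|y|)^{\delta-1} &&(\tfrac12<|y|<1).\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
Write $\log|\Psi|=\log a-L\omega+V$, where $\omega$ and $V$ are the Poisson integrals of $\1_E$ and $v$. Since $\omega(0)=1-\sigma$ and $0\le V(0)\le C$, the first assertion follows.

Both $\omega$ and $V$ are harmonic functions of $\zeta^2$. For real $\zeta^2$, the formula for the harmonic measure of an arc gives
\[
 \omega(\zeta)=1-\frac2\pi\arctan\Bigl(\frac{1+\zeta^2}{1-\zeta^2}\tan\frac{\pi\sigma}2\Bigr).
\]
Its derivative with respect to $\zeta^2$ is at most $-8\delta$ on $(-1,1)$, for some $\delta\in(0,1)$. Therefore
\[
 \omega(\xi)\le\omega(0)-8\delta\xi^2,\qquad \omega(iy)\ge\omega(0)+8\delta y^2 .
\]
Harnack's inequality in the variable $\zeta^2$ gives $V(\xi)\ge V(0)-C\xi^2$, and also $V(iy)\le V(0)+Cy^2$ for $|y|\le\frac12$. For large $L$, these estimates imply \eqref{eq:s1} and \eqref{eq:s2}.

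Now let $|y|>\frac12$. The Poisson kernel at $iy$ is uniformly bounded on $\T\setminus E'$, so this set contributes at most $C$ to $V(iy)$. By Lemma~\ref{lem:boundary}, the contribution of $E'$ is at most $L+C$. By the same lemma and Jensen's inequality, it is also at most $C-\log(1-|y|)$. Taking a convex combination, we obtain
\[
 V(iy)\le C+\delta L-(1-\delta)\log(1-|y|).
\]
Since $\omega(iy)\ge\omega(0)+2\delta$, this proves \eqref{eq:s3}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
The poles of $f$ in the open disc are the nonzero real points $\xi_j$ for which $z(\xi_j)$ is an atom of $\tau_o$. They are simple, with residues $\tau_j=\tau_o(\{z(\xi_j)\})$. Write
\begin{equation}\label{eq:split}
 \frac{f(\zeta)}{\Psi(\zeta)}=\sum_j\frac{\tau_j}{\Psi(\xi_j)(\zeta-\xi_j)}+f_0(\zeta).
\end{equation}
The function $f_0$ is holomorphic in the disc and has bounded boundary values. It becomes bounded after multiplication by a polynomial whose zeros lie on $\T$, so it is bounded by Smirnov's theorem. The polar terms have zero Cauchy integral inside the disc. Hence $f_0$ is the Cauchy integral of the boundary values of $f/\Psi$, which have modulus at most $1$. It follows that
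\begin{equation}\label{eq:f0}
 |f_0(iy)|\le C\log\frac2{1-|y|}.
\end{equation}

For real $0<|\xi|<1$, put
\[
 k(\xi)=\frac1{2\pi\Psi(\xi)}\int_{-1}^1\frac{|\xi|}{\xi^2+y^2}\,\Psi(iy)\dd y .
\]
By Lemma~\ref{lem:saddle}, one has $0\le k\le\frac12+Ce^{-\delta L}$. After increasing $L_0$, we may assume that $k\le1$.

Define $H$ on $[-1,1]$ as follows. Put $H=0$ on $[-1,-\gamma]$, $H=1$ on $[\gamma,1]$, $H(0)=\frac12$, and
\[
 H(z(\xi))=k(\xi)\quad(\xi<0),\qquad H(z(\xi))=1-k(\xi)\quad(\xi>0).
\]
Then $0\le H\le1$ and $H-\frac12$ is odd. Since $\tau$ has total mass zero,
\[
 \eta\le-\int H\dd\tau=-\int H\dd\tau_o .
\]

Multiply \eqref{eq:split} by $\Psi$ and integrate along the imaginary diameter. By \eqref{eq:axis} and the evenness of $\Psi$, this gives
\[
 -\tau_o((0,1])=-\sum_j\tau_j\sgn(\xi_j)k(\xi_j)+\frac1{2\pi}\int_{-1}^1\Psi(iy)f_0(iy)\dd y .
\]
Equivalently,
\[
 -\int H\dd\tau_o=\frac1{2\pi}\int_{-1}^1\Psi(iy)f_0(iy)\dd y .
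\]
By \eqref{eq:s2}, \eqref{eq:s3} and \eqref{eq:f0}, the last expression has modulus at most $C\Psi(0)/\sqrt L$. The bound for $\Psi(0)$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:band}]
Consider $N$ successive pairs in a normalized chain. The trace increases by at most $2n$ along the chain, so $\sum_k\mathfrak t_k\le\min\{N,2n\}\le2m$. By \eqref{eq:budget}, one has $\sum_k\mathfrak r_k\le2$. Proposition~\ref{prop:one} gives
\[
 \sum_k(\eta_k)_+\le C(m+e^L)\frac{e^{-(1-\sigma)L}}{\sqrt L}.
\]
Take $L=L_0+\log m$.
\end{proof}

\section{An extremal model for a band}

We prove the lower bound in Theorem~\ref{thm:band}. The model contains a block of dimension $O(\log^2m)$ which performs a return by an update of rank one. A second update of rank one restores the block, at the price of raising one further eigenvalue from $-1$ to $1$. Each cycle thus consumes a single dimension.

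\subsection{A cycle of two updates}

\begin{lemma}\label{lem:rankone}
Let $a_1<b_1<\dots<a_k<b_k$, and let $r$ be a real polynomial of degree less than $k$. There are symmetric matrices $A\preceq B$ of order $k$, with eigenvalues $(a_i)$ and $(b_i)$, and a vector $p$ such that
\[
 \ip p{\bigl((z-B)^{-1}-(z-A)^{-1}\bigr)p}=\frac{r(z)^2}{\prod_i(z-a_i)(z-b_i)} .
\]
The squared coordinates of $p$ in the two eigenbases are the absolute values of the corresponding residues.
\end{lemma}

\begin{proof}
Put $\pi_A=\prod(z-a_i)$ and $\pi_B=\prod(z-b_i)$. By interlacing, there are real numbers $v_i\ne0$ and $p_i$ such that
\[
 \frac{\pi_B}{\pi_A}=1-\sum_i\frac{v_i^2}{z-a_i},\qquad \frac r{\pi_A}=\sum_i\frac{p_iv_i}{z-a_i}.
\]
Take $A=\diag(a_i)$ and $B=A+vv^*$. The characteristic polynomial of $B$ is $\pi_B$. By the Sherman--Morrison formula, the difference in the statement is $(r/\pi_A)^2/(\pi_B/\pi_A)$. The last assertion holds because the two spectra are disjoint.
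\end{proof}

Let $d\ge2$ be even, and let $0<u_1<\dots<u_d$. Put
\[
 y_0=\sqrt{1-\gamma^2},\qquad y_j=\frac{y_0}{\cosh u_j},\qquad x_j=\sqrt{1-y_j^2}\in(\gamma,1)\qquad(1\le j\le d).
\]
Write
\[
 h(y)=\prod_{j=1}^d(y+y_j)=h_0(y^2)+yh_1(y^2),
\]
and substitute $y^2=1-z^2$. Then $h_0$ and $h_1$ become polynomials in $z$ of degrees $d$ and $d-2$, and
\[
 \Pi(z):=\prod_{j=1}^d(z^2-x_j^2)=h(y)h(-y)=h_0^2-y^2h_1^2 .
\]
Consider the Chebyshev--Markov function
\[
 \Theta(z)=\frac12\Bigl(\frac{h(y)}{h(-y)}+\frac{h(-y)}{h(y)}\Bigr)=\frac{h_0^2+y^2h_1^2}{\Pi},
\]
and put
\[
 F_1=\frac{\Theta-1}{1-z^2}=\frac{2h_1^2}{\Pi},\qquad
 F_2=\frac{\Theta+1}{z^2-1}=\frac{2h_0^2}{(z^2-1)\Pi}.
\]
These functions satisfy
\begin{equation}\label{eq:cycle}
 F_1+F_2=\frac1{z-1}-\frac1{z+1}.
\end{equation}

Label the points $\pm x_j$ in increasing order as $a_1<b_1<\dots<a_d<b_d$. Lemma~\ref{lem:rankone}, applied to $F_1$, gives matrices $A\preceq B$ of order $d$ and a vector $p$. Applied to $F_2$, it gives an ordered pair of order $d+1$, with spectra $\{-1,b_1,\dots,b_d\}$ and $\{a_1,\dots,a_d,1\}$, and a vector $p'$.

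By \eqref{eq:cycle}, the residues of $F_2$ are opposite to those of $F_1$ at $\pm x_j$, and have modulus $1$ at $\pm1$. The first matrix of the second pair, together with $p'$, is therefore orthogonally equivalent to $B\oplus(-1)$ together with $p\oplus1$. The second is likewise equivalent to $A\oplus1$ together with $p\oplus1$. Hence there is an orthogonal matrix $O$ such that
\begin{equation}\label{eq:reset}
 A\oplus(-1)\preceq B\oplus(-1)\preceq O(A\oplus1)O^*,\qquad O(p\oplus1)=p\oplus1 .
\end{equation}

Let $N'\ge1$. Start in dimension $d+N'$ from $A\oplus(-I_{N'})$, and let $q$ be the unit vector proportional to $p\oplus(1,\dots,1)$. Apply \eqref{eq:reset} repeatedly, using a new eigenvalue $-1$ each time. Since the changes of basis fix $q$, we obtain a nondecreasing chain with $N'$ successive returns. No eigenvalue of the chain lies in $[-\gamma,\gamma]$, and by \eqref{eq:axis} each return has size
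\begin{equation}\label{eq:size}
 \frac{\Delta}{\|p\|^2+N'},\qquad
 \Delta=\frac1{2\pi}\int_\R\frac{\Theta(is)-1}{1+s^2}\dd s .
\end{equation}
For $z=is$, one has $y=\sqrt{1+s^2}>y_j$. Thus $\Theta(is)>1$ and $\Delta>0$.

\subsection{The choice of the eigenvalues}

Put
\[
 L=\pi\sqrt d,\qquad \rho(u)=\frac2{\pi^2}(L-|u|)_+,\qquad \mathcal N(u)=\int_0^u\rho .
\]
Then $\mathcal N(L)=d$. We define the nodes by $\mathcal N(u_j)=j-\frac12$.

\begin{lemma}\label{lem:nodes}
For large even $d$, one has $\|p\|^2\le Ce^L$ and $\Delta\ge e^{\sigma L}/(C\sqrt L)$.
\end{lemma}

\begin{proof}
For $0<b\le1$, put $\Gamma_b(u)=\log\frac{\cosh u+b}{\cosh u-b}$. Differentiation with respect to $b$ shows that
\begin{equation}\label{eq:green}
 \int_0^\infty\Gamma_b(u)\dd u=\pi\arcsin b .
\end{equation}

We first estimate $\Delta$. For $y=\sqrt{1+s^2}$ and $b=y_0/y\le y_0<1$, one has
\[
 \log\frac{h(y)}{h(-y)}=\sum_j\Gamma_b(u_j).
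\]
The function $\Gamma_b$ is decreasing on $[0,\infty)$ and is at most $Ce^{-u}$. The counting function of the nodes differs from $\mathcal N$ by at most $\frac12$. By \eqref{eq:green}, the sum is therefore
\[
 \int_0^\infty\Gamma_b\,\rho+O(1)=\frac{2L}\pi\arcsin b+O(1).
\]
For $|s|\le L^{-1/2}$, one has $b=y_0+O(1/L)$. Since $\arcsin y_0=\pi\sigma/2$, it follows that $\Theta(is)\ge e^{\sigma L}/C$ on this interval. The bound for $\Delta$ now follows from \eqref{eq:size}.

We next estimate $\|p\|^2$. It is half the sum of the absolute residues of the even function $F_1$. Since $h(-y_j)=0$, one has $h_1(y_j^2)=\prod_{k\ne j}(y_j+y_k)$. Consequently,
\[
 \|p\|^2=\sum_j\frac1{x_j}\prod_{k\ne j}\frac{y_j+y_k}{|y_j-y_k|}
 =\sum_j\frac1{x_j}\prod_{k\ne j}\coth\frac{|u_j-u_k|}2\coth\frac{u_j+u_k}2
 \le\frac1\gamma\sum_je^{S_j}.
\]
Here $S_j$ is the sum of $\Gamma(u-u_j)$ over all points $u\in\{\pm u_1,\dots,\pm u_d\}$ other than $u_j$, and
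\[
 \Gamma(t)=\log\coth(|t|/2)=\tfrac12\Gamma_1(t).
\]
Put $n_\pm(t)=|\mathcal N(u_j\pm t)-\mathcal N(u_j)|$. The number of these points within distance $t$ of $u_j$, on the corresponding side, is $\lfloor n_\pm(t)\rfloor$. Since $\Gamma'(t)=-1/\sinh t$ for $t>0$, we obtain
\begin{equation}\label{eq:saw}
 S_j=\int_\R\Gamma(u-u_j)\rho(u)\dd u-\sum_\pm\int_0^\infty\frac{\{n_\pm(t)\}}{\sinh t}\dd t,
\end{equation}
where braces denote the fractional part.

The function $\rho$ is Lipschitz with constant $2/\pi^2$, and $\int_\R\Gamma=\pi^2/2$. The first integral in \eqref{eq:saw} is therefore $L-u_j+O(1)$. In particular, $S_j\le L-u_j+C$ for every $j$.

Suppose that $u_j\le L/2$. On $[0,1]$, one has $n_\pm'=\rho(u_j)(1+O(1/L))$, and $\rho(u_j)$ is comparable to $L$. The substitution $s=n_\pm(t)$ gives
\[
 \int_0^1\frac{\{n_\pm(t)\}}{\sinh t}\dd t
 =\bigl(1+O(1/L)\bigr)\int_0^{n_\pm(1)}\frac{\{s\}}s\dd s+O(1)
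 =\frac12\log L+O(1).
\]
Thus $S_j\le L-u_j-\log L+C$ for these nodes. Every interval of length one contains $O(L)$ nodes, and so
\[
 \sum_je^{S_j}\le Ce^L+Cde^{L/2}\le Ce^L . \qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:band}]
Let $m$ be large. Put $N'=\lfloor m/2\rfloor$, and let $d$ be the least even integer with $\pi\sqrt d\ge\log m$. Then $L=\log m+O(1)$ and $d+N'\le m$. By \eqref{eq:size} and Lemma~\ref{lem:nodes}, the chain has $N'$ returns, each of size at least
\begin{equation}\label{eq:each}
 \frac1C\,\frac{m^{\sigma-1}}{\sqrt{\log m}} .
\end{equation}
For the finitely many remaining values $m\ge2$, use the pair $A\preceq B$ with $d=2$ and $q=p/\|p\|$. It gives one return of positive size.

In either case, extend the matrices to dimension $n$ by eigenvalues $-1$ on a subspace orthogonal to $q$. Denote the chain by $X_1\preceq\dots\preceq X_l$, and replace $X_j$ by
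\[
 (1-\delta)X_j+\frac{\delta j}{l+1}I .
\]
For small $\delta>0$, the new chain is strictly increasing, has its spectra in $(-1,1)$, and has the same spectral projectors at $\pm\gamma$. Apply the inverse of \eqref{eq:mobius}, and then Proposition~\ref{prop:real}. If $c=0$, apply that proposition with a sufficiently small positive constant in place of $c$.
\end{proof}

\begin{corollary}[Number of returns]\label{cor:count}
As $\eta\to0$, the largest number of successive returns of size at least $\eta$, over all dimensions and all trajectories of class $\mathcal C_c$, is comparable to
\[
 \bigl(\eta\sqrt{\log(1/\eta)}\bigr)^{-1/(1-\sigma)} .
\]
\end{corollary}

\begin{proof}
If there are $N\ge2$ such returns, Theorem~\ref{thm:band} gives $\eta\le CN^{\sigma-1}/\sqrt{\log N}$. Conversely, the construction gives $\lfloor m/2\rfloor$ returns of the size \eqref{eq:each}. Inverting these two relations proves the assertion.
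\end{proof}

\begin{remark}
For $c=0$ and $\beta=9\alpha$, one has $\gamma=\frac12$ and $\sigma=\frac23$, which is the example of the introduction. In general, $\sigma$ decreases from $1$ to $0$ as the band widens. Thus the total returned mass is sublinear for every band, but no band makes it bounded independently of $N$ and $n$.
\end{remark}

\section{Conclusion}

The monotonicity of cumulative dissipation limits the reversal of learning in two different ways. At a single threshold, each pair of eigenvalues can turn the channel through a right angle, and all these rotations can act on one direction. The largest returned mass is then of order $\min\{N,n^2\}$. Across a band, each return must be paid for by an increase of the trace or of the resolvents, and the largest returned mass is of order $m^\sigma/\sqrt{\log m}$.

This bears on the use of the effective channel as a diagnostic. A single threshold can report about $n^2/4$ cycles of learning and forgetting while all the eigenvalues of $W$ stay arbitrarily close to it. With two thresholds, the number of reported returns of a given size is bounded independently of the model and of the sample size.

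Our statements concern the training-side operator $W$, and the extremal models are constructed for the purpose. We do not claim that standard architectures attain these bounds, or that a return must increase population risk. By \cite[Section~13]{amir}, conclusions of the latter kind require information on the evaluation law.

\subsection{Further questions}

Corollary~\ref{cor:single} determines the number of almost complete returns exactly for $n\le4$, and up to $O(n)$ in general. We do not know whether it always equals $\lfloor n^2/4\rfloor$.

It is also natural to ask whether $R^c_{\alpha,\beta}(m,m)\,m^{-\sigma}\sqrt{\log m}$ has a limit. Finally, the constants in Theorem~\ref{thm:band} depend on $\gamma$. Estimates uniform as $\gamma\to0$ would describe the passage from the sublinear law to the quadratic one.

\end{document}
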